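# Measuring the deviation from additivity – how much smoothness is needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Three $L^2$ measures of the deviation of a $d$-variate regression function from additivity are studied. Two are the marginal integration measures of Dette and von Lieres und Wilkau (2001), with and without an extra density weight. The third is the distance to the best additive approximation. The regression function and the design density have Hölder smoothness $s$ and $\beta$ on the unit cube. The density and the error variance are bounded away from zero, the conditional fourth moments of the errors are bounded, and the weight function is smooth and positive. We show that a uniformly asymptotically normal estimator with rate $\sqrt n$ exists if and only if $s>d/4$ and, respectively, $\beta>d/4$, $\beta>d/2-s$ or $\beta>1/4$. Under these conditions one studentized statistic for each measure is asymptotically standard normal, uniformly over the null hypothesis and all alternatives in the class. It is efficient at fixed alternatives, and for known $s$ its rate at the null hypothesis is optimal up to an arbitrarily slowly growing factor, which cannot be removed.

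AMS Subject Classification: 62G10, 62G20, 62G08

Keywords and Phrases: Additive models, test of additivity, marginal integration, precise hypotheses, minimal smoothness

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model

$$Y=m(X)+\xi,\qquad E[\xi\mid X]=0,\qquad E[\xi^2\mid X]=\sigma^2(X),\tag{1.1}$$

where $X$ has an unknown density $f$ on $Q=[0,1]^d$, $d\ge2$. Under the hypothesis of additivity

$$H_0:\ m(x)=\sum_{\alpha=1}^d k_\alpha(x_\alpha)\tag{1.2}$$

the regression function can be estimated at univariate rates, and many tests of (1.2) are available [see e.g. Gozalo and Linton (2001), Fan and Jiang (2005), Abramovich, De Feis and Sapatinas (2009), Mammen and Sperlich (2022)]. This work is mainly concerned with the null distribution and with power against nearby alternatives. To obtain evidence *for* approximate additivity, one chooses a measure $M^2$ which vanishes exactly under (1.2) and tests the precise hypotheses

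$$H_\eta:\ M^2\ge\eta\qquad\text{against}\qquad M^2<\eta .\tag{1.3}$$

Dette and von Lieres und Wilkau (2001), henceforth DLW, made this possible by proving asymptotic normality of four kernel statistics under fixed alternatives. They assume that $m$ and $f$ both have at least $d$ derivatives. Their statistics have a bias of order $n^{-2/5}$, which can be removed under further, unspecified smoothness. The null hypothesis and the alternatives are treated by separate pointwise limit theorems.

We determine exactly how much smoothness a uniform version of this result needs. We treat the two measures of DLW and the measure based on the orthogonal projection, which is the projection estimated by smooth backfitting [Mammen, Linton and Nielsen (1999)]. Let $s$ and $\beta$ be the Hölder exponents of $m$ and $f$. Under assumptions (A1)–(A4) below, the answer is as follows.

| Measure | Uniform asymptotic normality at rate $\sqrt n$ is possible if and only if |
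|---|---|
| $M_0^2$: marginal integration, density weighted | $s>d/4$ and $\beta>d/4$ |
| $M_1^2$: marginal integration | $s>d/4$ and $s+\beta>d/2$ |
| $M_\perp^2$: orthogonal projection | $s>d/4$ and $\beta>1/4$ |

Sufficiency is proved with new statistics, which are centred at $M^2$ itself and have one normal limit across null, local and fixed alternatives. Necessity holds for all estimators, already with Gaussian errors.

The closest related work is on the estimation of functionals. The threshold $d/4$ for quadratic functionals goes back to Bickel and Ritov (1988), who treated $d=1$. Robins, Li, Tchetgen Tchetgen and van der Vaart (2016) give limit theorems for quadratic estimators. For doubly robust functionals, Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) show that two smoothness indices must sum to at least $d/2$. Liu, Mukherjee, Newey and Robins (2017) obtain efficiency above this boundary without smoothness of the design. Aronow and Lopatto (2026) show that confidence balls for a binary regression function need no smoothness of the design either. These results do not cover our measures, in which the projection onto the additive functions itself depends on $f$. To our knowledge, the conditions on $\beta$ in the table are new.

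Inference for nonnegative functionals near zero has been studied by Williamson, Gilbert, Simon and Carone (2023) and Verdinelli and Wasserman (2024), whose intervals have length of order $n^{-1/2}$ at the null hypothesis. Hudson (2023) gives separate limit theorems for the null hypothesis and the alternative under Donsker conditions.

Section 2 introduces the measures and the statistics. Section 3 contains the results and a comparison of the measures. All proofs are in the appendix.

## 2 Measures of additivity revisited

Integrals, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure. We write $x=(x_\alpha,x_{\underline\alpha})$ to single out one coordinate, and $f_\alpha,f_{\underline\alpha}$ for the corresponding marginal densities. Put

$$Du(x,y)=u(x)-\sum_{\alpha=1}^d u(x_\alpha,y_{\underline\alpha})+(d-1)u(y).$$

This vanishes for additive $u$. The marginal integration projection $P_0$ is given by $(I-P_0)u(x)=\int Du(x,y)f(y)\,dy$. Let $P_\perp$ be the orthogonal projection onto the additive functions in $L^2(f)$. We also use $u^\circ(x)=\int Du(x,y)\,dy$, the residual of the orthogonal projection in $L^2(dx)$.

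For a given weight function $\pi$ and $j\in\{0,1,\perp\}$ define

$$B_j(u,v)=\int\rho_j\,A_ju\,A_jv,\qquad \Delta_j=A_jm,\qquad M_j^2=B_j(m,m),\tag{2.1}$$

where

$$A_0=A_1=I-P_0,\quad A_\perp=I-P_\perp,\qquad \rho_0=\pi f^2,\quad\rho_1=\pi f,\quad\rho_\perp=f .$$

The measure $M_0^2$ is the target of the statistic $T_{0,n}$ in Theorem 3.2 of DLW, with $\pi$ in place of their $\pi^2$. The measure $M_1^2$ is the target of $T_{1,n},T_{2,n},T_{3,n}$ in their Theorem 3.5. The index $j$ is usually omitted.

Define $w$ by $B(m,u)=\int fwu$ for all $u\in L^2$. Then $w=\Delta$ for $j=\perp$, while for $j=0,1$

$$w=\frac{\rho\Delta}{f}-\sum_{\alpha=1}^d\frac{f_{\underline\alpha}}{f}\int\rho\Delta\,dx_{\underline\alpha}+(d-1)\int\rho\Delta .\tag{2.2}$$

Let $\chi=\tilde\chi-E\tilde\chi(X)$, where $\tilde\chi=\Delta^2$ for $j=\perp$ and

$$\tilde\chi(x)=(2-j)\frac{\rho\Delta^2}{f}(x)+2\int(\rho\Delta)(y)\,Dm(y,x)\,dy\qquad(j=0,1).$$

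Finally put

$$\psi(X,Y)=2w(X)\xi+\chi(X),\qquad\mu^2=E\psi^2 .\tag{2.3}$$

For $j=0,1$ these $\mu^2$ are the asymptotic variances $\mu_0^2,\mu_1^2$ of DLW.

We now construct the statistic. Let $h\le g$ be negative powers of 2. Let $V_h$ consist of the functions which are polynomials of degree at most $p$ in each variable on every cube of the grid with mesh $h$. Let $V^+$ consist of the additive functions whose components are piecewise polynomials of degree at most $p$ on the much finer grid with mesh $h^d$. Put $V=V_h+V^+$. The kernel of the $L^2(dx)$ projection onto a space $W$ is denoted by $\mathcal K_W$, and $\Pi_h,\Pi_g$ are these projections for $V_h,V_g$.

Split the sample into $L$ batches, each consisting of three folds of size $N=\lfloor n/(3L)\rfloor$. Put $N_0=\lceil N/\log n\rceil$ and $\gamma=(\log n)^3/N$. Within a fold, for a space $W$ and responses $y_i$, consider the recursion

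$$\hat u_0=0,\qquad\hat u_i=\hat u_{i-1}+\gamma\,\mathcal K_W(\cdot,X_i)\{y_i-\hat u_{i-1}(X_i)\}.\tag{2.4}$$

With $W=V$ and $y_i=Y_i$, each fold gives the estimate

$$\hat m=\frac1{N-N_0}\sum_{i=N_0}^{N-1}\hat u_i .$$

Each fold also gives an estimate $\hat B$ of the bilinear form $B$.

- For $j=1$, $\hat B(u,v)$ is the average of $\pi(X_{i_1})Du(X_{i_1},X_{i_2})Dv(X_{i_1},X_{i_3})$ over distinct indices.
- For $j=0$, we use a fourth distinct index and the additional factor $\mathcal K_{V_h}(X_{i_1},X_{i_4})$.
- For $j=\perp$, run (2.4) with $W=V^+$ and $y_i=u^\circ(X_i)$ on the first $N_0$ observations, and put $\hat A'u=u^\circ-\hat u_{N_0}$. Define $\hat A''$ in the same way from the next $N_0$ observations. Then $\hat B(u,v)$ is the average of $\hat A'u(X_i)\hat A''v(X_i)$ over the rest of the fold.

In every case $\hat B(u,v)=0$ if $u$ or $v$ is additive. For any bilinear form $F$ write

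$$F^g(u,v)=F(u,v)-F(u-\Pi_gu,\,v-\Pi_gv).\tag{2.5}$$

Numbering the folds of batch $l$ by $1,2,3$, we define

$$S^{(l)}=\tfrac13\big\{\hat B^g_{(1)}(\hat m_2,\hat m_3)+\hat B^g_{(2)}(\hat m_3,\hat m_1)+\hat B^g_{(3)}(\hat m_1,\hat m_2)\big\},$$

$$S_n=\frac1L\sum_{l=1}^LS^{(l)},\qquad\hat\tau_n^2=\frac1{L(L-1)}\sum_{l=1}^L(S^{(l)}-S_n)^2 .\tag{2.6}$$

The motivation is as follows. The mean of $\hat m$ is almost exactly the $L^2(f)$ projection of $m$ onto $V$, even when $\dim V$ is nearly $n$. This controls the part of the bias which is linear in $\Delta$. The subtraction in (2.5) reduces the rank of the form to $O(g^{-d})$, which controls the variance near the null hypothesis.

The ingredients are known. The recursion is a stochastic approximation scheme with averaging [Révész (1977), Polyak and Juditsky (1992), Bach and Moulines (2013)]. Estimating the two factors from separate folds follows Newey and Robins (2018). For studentization by independent batches see Ibragimov and Müller (2010).

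## 3 Main results and a comparison

For $t>0$ let $r$ be the largest integer below $t$. The norm $\|u\|_{(t)}$ is the largest supremum norm of the derivatives of order at most $r$, plus the largest $(t-r)$-Hölder constant of those of order $r$. Put $\|u\|_{(0)}=\|u\|_\infty$. Fix $s>0$, $\beta\ge0$ and $R>3$.

(A1) $f\ge1/R$ and $\|f\|_{(\beta)}\le R$.

(A2) $\|m\|_{(s)}\le R$.

(A3) $\sigma^2\ge1/R$ and $E[\xi^4\mid X]\le R$.

(A4) The weight function $\pi$ is strictly positive and infinitely differentiable on $Q$.

(A5) $p\ge2(s+\beta)$ is fixed, $L\to\infty$, $L\le\log n$, $h^{-d}\asymp n/(\log n)^8$ and $h\le g=O(n^{-2/(4s+d)})$.

Assumption (A4) is in force throughout. Let $\mathcal P$ be the class of laws satisfying (A1)–(A3). Let $\mathcal G\subset\mathcal P$ be the subclass in which $f,m,\sigma$ are continuous and $\xi/\sigma(X)$ is standard normal and independent of $X$. The smoothness condition for the measure $M_j^2$ is

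$$s>\frac d4\quad\text{and}\quad\beta>\beta_j,\qquad\text{where}\quad\beta_0=\frac d4,\quad\beta_1=\frac d2-s,\quad\beta_\perp=\frac14 .\tag{3.1}$$

We call an estimator $\tilde S_n$ *uniformly normal* on a class $\mathcal C$ with scale $\tilde\tau_n(P)>0$ if

$$\sup_{P\in\mathcal C}\ \sup_{t\in\mathbb R}\Big|P\Big(\frac{\tilde S_n-M^2(P)}{\tilde\tau_n(P)}\le t\Big)-\Phi(t)\Big|\to0 .\tag{3.2}$$

**Theorem 3.1.** *Let $j\in\{0,1,\perp\}$ and assume (3.1) and (A5). Then $S_n$ is uniformly normal on $\mathcal P$ with scale $\tau_n=\{\operatorname{Var}S_n\}^{1/2}$. Uniformly on $\mathcal P$,*

$$\tau_n\asymp\frac{M}{\sqrt n}+\frac{\sqrt L}{n g^{d/2}}\qquad\text{and}\qquad\frac{\hat\tau_n}{\tau_n}\xrightarrow{P}1,\tag{3.3}$$

*so that (3.2) also holds with $\hat\tau_n$ in place of $\tau_n$. For every fixed $P\in\mathcal P$ with $M>0$ we have $n\tau_n^2\to\mu^2>0$ and*

$$\sqrt n(S_n-M^2)=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i,Y_i)+o_P(1)\xrightarrow{\mathcal D}\mathcal N(0,\mu^2).\tag{3.4}$$

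**Remark 3.2.** Let $u_{\alpha_0}=\Phi^{-1}(\alpha_0)$. The interval $S_n\pm u_{1-\alpha_0/2}\hat\tau_n$ has coverage tending to $1-\alpha_0$ uniformly on $\mathcal P$. Rejecting (1.2) if $S_n>u_{1-\alpha_0}\hat\tau_n$ gives a test of uniform asymptotic level $\alpha_0$. So does rejecting $H_\eta$ if

$$S_n-\eta\le u_{\alpha_0}\hat\tau_n,\tag{3.5}$$

and here $\eta$ may depend on $n$ in any way. For $g\asymp n^{-2/(4s+d)}$ the scale is

$$\tau_n\asymp\frac M{\sqrt n}+\sqrt L\,r_n,\qquad r_n=n^{-4s/(4s+d)},\tag{3.6}$$

where $L$ may grow arbitrarily slowly. The choice $g=h$ is admissible for every $s>d/4$, at the price of a slower rate near the null hypothesis. The logarithmic factors in (A5) were chosen for the proofs, and we make no claim about small samples.

**Remark 3.3.** DLW require neither (A4) nor a lower bound on $\sigma$. For $j=0,1$ and $s,\beta>d/2$, and thus under their smoothness assumptions, (3.4) holds for every bounded measurable weight and without that lower bound. See the end of Section A.1.

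The next result shows that neither (3.1) nor (3.6) can be improved by any estimator.

**Theorem 3.4.** *Let $j\in\{0,1,\perp\}$.*

*(i) If (3.1) fails, there is $\eta>0$ such that no estimator is uniformly normal on $\{P\in\mathcal G:M^2\ge\eta\}$ with a scale that is uniformly $O(n^{-1/2})$.*

*(ii) If $s<d/4$ or $\beta<\beta_j$, then for every estimator $\tilde S_n$ there is a fixed $P\in\mathcal G$ with $M>0$ under which $\sqrt n(\tilde S_n-M^2)$ is not bounded in probability.*

*(iii) Let $s>d/4$, and let $P_\theta$ be the Gaussian model with $f=\sigma=1$ and $m=\theta q$, where $q(x)=\prod_\alpha(x_\alpha-\frac12)$. If an estimator is uniformly normal on $\mathcal G$ with scale $\tilde\tau_n$, then there are $c,\theta_0>0$ and $\omega_n\to\infty$ such that for large $n$*

$$\tilde\tau_n(P_\theta)\ge c\Big\{\frac{M(P_\theta)}{\sqrt n}+\omega_nr_n\Big\}\qquad\text{for all }0\le\theta\le\theta_0 .$$

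DLW compare the asymptotic variances of four statistics. The following theorem compares (3.5) with all tests of (1.3) in the model $\mathcal P$.

**Theorem 3.5.** *Assume (3.1) and (A5). Let $P$ satisfy (A1)–(A3) with a constant smaller than $R$, and let $M^2(P)=\eta>0$. For all $\delta,\epsilon>0$ there are contiguous alternatives $P_n\in\mathcal P$ with $\sqrt n\{\eta-M^2(P_n)\}\to\delta$ and the following properties. The power of (3.5) at $P_n$ tends to $\Phi(u_{\alpha_0}+\delta/\mu)$. For every test with asymptotic level $\alpha_0$ at $P$, the upper limit of the power at $P_n$ is at most $\Phi(u_{\alpha_0}+\delta/\mu)+\epsilon$.*

We conclude with a comparison of the measures. If $s=\beta$, all three conditions reduce to $s>d/4$, in place of the $d$ derivatives assumed by DLW. In general they differ. For $s>d/4$ we have $\beta_0>\max\{\beta_1,\beta_\perp\}$, so the density weighted measure is always the most demanding. This is a further argument against $T_{0,n}$, and it applies to every statistic with the same target.

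Neither of the other two measures dominates. For $s<d/2-1/4$ the orthogonal projection tolerates a rougher design, and for $s>d/2-1/4$ marginal integration does. If $s>d/2$, inference on $M_1^2$ does not even need a continuous density. In contrast, no amount of smoothness of $m$ removes the condition $\beta>1/4$ for $M_\perp^2$.

## A Proofs

### A.1 Proof of Theorem 3.1

In this section $n$ is large, and all constants $c,C$ and all $o$-terms are uniform on $\mathcal P$. Put $K=h^{-d}$ and $k=g^{-d}$. By (A5),

$$\gamma K\to0,\quad\gamma^2KN\to0,\quad g^{2s}\le C\frac{\sqrt k}{n}=o\Big(\frac kN\Big),\quad h^t=o(n^{-1/2})\ \text{ for }t>\frac d2 .\tag{A.1}$$

Since $\gamma N_0\ge(\log n)^2$, the number $\epsilon_n=e^{-\gamma N_0/R}$ is smaller than every power of $1/n$.

We use the standard facts that $\Pi_g$ is bounded in the supremum norm, that $\mathcal K_{V_g}(x,x)\le Ck$, and that $\|u-\Pi_gu\|_\infty\le Cg^t\|u\|_{(t)}$ for $t\in\{s,\beta\}$. The same holds with $h,K$ in place of $g,k$.

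The operators $A$ and $D$ are bounded in $L^2$, and $\Delta=Am^\circ$, $m^\circ=\Delta^\circ$. Hence

$$\|m^\circ\|\asymp\|\Delta\|\asymp M .\tag{A.2}$$

For $j=0,1$ we have $\|\Delta\|_{(s)}\le C$. For $j=\perp$ we can write $m^\circ-\Delta=\sum_\alpha a_\alpha(x_\alpha)$ with $\sum_\alpha\|a_\alpha\|\le CM$. The normal equations

$$a_\alpha=\int\Big(m^\circ-\sum_{\alpha'\ne\alpha}a_{\alpha'}\Big)\frac f{f_\alpha}\,dx_{\underline\alpha}\tag{A.3}$$

show that the $a_\alpha$ are bounded. Thus in all cases $\Delta$, $w$ and $\chi$ are bounded by $C$ and have $L^2$ norms at most $CM$.

Let $\Pi$ and $\Pi^+$ be the $L^2(f)$ projections onto $V$ and $V^+$.

**Lemma A.1.** *We have $\|v\|_\infty^2\le CK\|v\|^2$ for $v\in V$. The operators $\Pi$ and $\Pi^+$ are bounded by $C$ in the supremum norm. In particular $\|\Pi m-m\|_\infty\le Ch^s$.*

*Proof.* Write either space as $W_0+V^+$, where $W_0$ is $V_h$ or the constants. Let $V^\alpha$ be the functions in $V^+$ depending only on $x_\alpha$. The $L^2(dx)$ projection onto $W_0$ maps $V^\alpha$ into itself. So every element of the space has an orthogonal decomposition

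$$v=v_0+\sum_\alpha v_\alpha,\qquad v_0\in W_0,\quad v_\alpha\in V^\alpha,\quad v_\alpha\perp W_0 .$$

Each summand is a polynomial on cells of volume $1/K$, which proves the first claim.

Now let $v$ be the $L^2(f)$ projection of $u$, where $\|u\|_\infty\le1$. All summands have $L^2$ norm at most $C$. Fix $\alpha$ and put $u'=u-\sum_{\alpha'\ne\alpha}v_{\alpha'}$, the sum running over coordinates. Then $\int u'^2dx_{\underline\alpha}\le C$ for every $x_\alpha$.

We claim that also $\int v_0^2\,dx_{\underline\alpha}\le C$ for every $x_\alpha$. This is clear if $v_0$ is constant. If $W_0=V_h$, let $\Sigma$ be a slab of the grid, of width $h$ in direction $\alpha$. The normal equation for $(v_0+v_\alpha)1_\Sigma\in V$ and the orthogonality of $v_\alpha$ and $v_01_\Sigma$ give

$$\int_\Sigma v_0^2\le\int_\Sigma(v_0+v_\alpha)^2\le C\int_\Sigma u'^2\le Ch .$$

On the slab, $\int v_0^2\,dx_{\underline\alpha}$ is a nonnegative polynomial in $x_\alpha$ of bounded degree. The claim follows.

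The function $v_\alpha$ is the $L^2(f)$ projection of $u'-v_0$ onto $V^\alpha$. Its mean square on each interval of the fine grid is therefore at most $C$, and so $\|v_\alpha\|_\infty\le C$. Finally, $v_0$ is the $L^2(f)$ projection of the bounded function $u-\sum_\alpha v_\alpha$ onto $W_0$. It is bounded by the same cellwise argument. □

For a random function $u$ put $|u|_*^2=\sup_xEu(x)^2$. By Lemma A.1 and Minkowski's integral inequality, $|\Pi^+u|_*+|u^\circ|_*\le C|u|_*$. For a random function $Z$ we write $Z\preceq t$ if $E\langle\phi,Z\rangle^2\le t\|\phi\|^2$ for all $\phi$. If $Z\in V$, this implies $|Z|_*^2\le CKt$.

On the space $W$ used in (2.4), define $G$ by $\langle Gv,v'\rangle=\int fvv'$. Its spectrum lies in $[1/R,R]$.

**Lemma A.2.** *(a) Run (2.4) with $W=V^+$ and $y_i=u(X_i)$, where the random function $u$ is independent of the $X_i$. Then $U=\hat u_{N_0}-\Pi^+u$ satisfies*

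$$U\preceq C\gamma|u|_*^2,\qquad E\|U\|^2\le C\gamma K\,E\|u\|^2,\qquad\|E[U\mid u]\|\le C\epsilon_n\|u\| .$$

*(b) We have $\hat m=\bar m+\zeta+\zeta'$, where $\bar m=E\hat m$ satisfies $\|\bar m-\Pi m\|\le C\epsilon_n$, and*

$$\zeta=\frac1N\sum_{i=1}^NG^{-1}\mathcal K_V(\cdot,X_i)\xi_i\preceq\frac CN,\qquad\zeta'\preceq o\Big(\frac1N\Big).$$

*Proof.* Put $U_i=\hat u_i-\Pi^+u$ and $\Theta=|u|_*^2$ in case (a). Put $U_i=\hat u_i-\Pi m$ and $\Theta=1$ in case (b). Given the past (and $u$), the increment in (2.4) has mean $-\gamma GU_{i-1}$. Hence

$$U_i=(I-\gamma G)U_{i-1}+\gamma e_i\tag{A.4}$$

with martingale differences $e_i$. This gives both assertions on means.

Let $t_i$ be the smallest number with $U_i\preceq t_i$. For $\phi\in W$,

$$E\langle\phi,e_i\rangle^2\le E\big[\phi(X_i)^2\{y_i-\hat u_{i-1}(X_i)\}^2\big]\le C(\Theta+Kt_{i-1})\|\phi\|^2 .$$

Since $\gamma K\to0$,

$$t_i\le(1-\gamma/R)^2t_{i-1}+C\gamma^2(\Theta+Kt_{i-1})\le(1-\gamma/R)t_{i-1}+C\gamma^2\Theta .$$

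As $t_0\le C\Theta$, we obtain $t_i\le C\gamma\Theta$ for $i\ge N_0$. In case (a) we also have $E\|e_i\|^2\le CK(E\|u\|^2+E\|U_{i-1}\|^2)$, and the same recursion bounds $E\|U\|^2$.

In case (b), summing (A.4) gives

$$G(\hat m-\Pi m)=\frac{U_{N_0}-U_N}{\gamma(N-N_0)}+\frac1{N-N_0}\sum_{i=N_0+1}^Ne_i .$$

The first term is $\preceq C/(\gamma N^2)=o(1/N)$, also after centring. The differences $e_i-\mathcal K_V(\cdot,X_i)\xi_i$ are martingale differences, and for $i>N_0$ they are

$$\preceq C|\hat u_{i-1}-m|_*^2\le C(h^{2s}+\gamma K)=o(1).$$

Finally, replacing the average of $\mathcal K_V(\cdot,X_i)\xi_i$ over $i>N_0$ by the full average changes it by a term $\preceq CN_0/N^2=o(1/N)$. □

For nonrandom arguments put $\bar B(u,v)=E\hat B(u,v)$, and let $\tilde B=\hat B-\bar B$.

**Lemma A.3.** *(a) $\bar B$ is symmetric, $|\bar B(u,v)|\le C\|u\|\|v\|$ and $\bar B(u,u)\ge c\|u^\circ\|^2$.*

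*(b) If $u$, $v$ and the fold are independent, then $E\tilde B(u,v)^2+E\tilde B(v,u)^2\le CN^{-1}|u|_*^2\,E\|v\|^2$.*

*(c) $|\bar B(m,u)-B(m,u)|\le\{Ch^s+o(1)M\}\|u\|$.*

*(d) $E\{\tilde B(m,m)-N^{-1}\sum_{i=1}^N\chi(X_i)\}^2\le\{Ch^{2s}+o(1)M^2\}/N$.*

*(e) $|\bar B(\Pi m,\Pi m)-M^2|\le Ch^{2s}+o(1)M/\sqrt n$.*

*Proof.* Since $\Pi m-m$ is orthogonal to $V$ in $L^2(f)$, we have $|B(m,\Pi m-m)|\le Ch^s\operatorname{dist}(w,V)$, with the distance taken in $L^2$. Given (a), the left side of (e) is therefore at most

$$|(\bar B-B)(m,m)|+2|(\bar B-B)(m,\Pi m-m)|+Ch^s\operatorname{dist}(w,V)+Ch^{2s}.\tag{A.5}$$

*The cases $j=0,1$.* For $j=1$ we have $\bar B=B$. For $j=0$, $\bar B$ is obtained from $B$ by replacing $\pi f^2$ by $\pi f\,\Pi_hf$, and $\|\Pi_hf-f\|_\infty\le Ch^\beta\to0$. This proves (a), and (c) with the bound $CMh^\beta\|u\|$.

We next show that

$$\operatorname{dist}(w,V_h)\le C(Mh^\beta+h^s),\qquad\operatorname{dist}(\pi f\Delta^2,V_h)\le C(Mh^\beta+Mh^s+h^{2s}).\tag{A.6}$$

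The factors $\rho/f$, $f_{\underline\alpha}/f$, $\rho$ and $\pi f$ have bounded $\beta$-Hölder norms. Replacing them by their cellwise Taylor polynomials (by zero if $\beta=0$) changes (2.2) and $\pi f\Delta^2$ by at most $CMh^\beta$ in $L^2$. Then replace $\Delta$ by its cellwise Taylor polynomial, which has uniform error $Ch^s$. The resulting functions belong to $V_h$, because $p\ge2(s+\beta)$. This proves (A.6).

For $j=0$, orthogonality gives

$$|(\bar B-B)(m,m)|=\Big|\int\pi f\Delta^2(\Pi_hf-f)\Big|\le Ch^\beta\operatorname{dist}(\pi f\Delta^2,V_h).$$

So (A.5) is at most $C(h^{2s}+Mh^{s+\beta})$, with an extra term $CMh^{2\beta}$ if $j=0$. Now (3.1) and (A.1) give (e).

For nonrandom $u,v$ let $H=\pi(x_1)Du(x_1,x_2)Dv(x_1,x_3)$. The kernel of the U-statistic $\hat B(u,v)$ has squared norm at most $CK\|H\|^2$. Each of its conditional expectations given one variable has norm at most $C\|H\|$. For $j=0$ this holds because integrating out $x_4$ gives the bounded factor $\Pi_hf(x_1)$, while conditioning on $x_4$ gives $\Pi_h(f\,E[H\mid X_1=\cdot])$.

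By the Hoeffding decomposition, the linear part of $\tilde B(u,v)$ has variance at most $C\|H\|^2/N$, and the rest has variance at most $CK\|H\|^2/N^2$. For independent random arguments, $E\|H\|^2\le C|u|_*^2E\|v\|^2$. This proves (b).

For $u=v=m$ we have $\|H\|\le CM$, because $Dm=Dm^\circ$. For $j=1$ the linear part is exactly $N^{-1}\sum\chi(X_i)$. For $j=0$ it is the centred average of

$$\pi\Delta^2\,\Pi_hf+\Pi_h(\pi f\Delta^2)+2\int(\pi f\Delta\,\Pi_hf)(y)\,Dm(y,\cdot)\,dy .$$

By (A.6), this function is within $C(Mh^\beta+h^s)$ of $\tilde\chi$ in $L^2$. This proves (d).

*The case $j=\perp$.* Put $A^+u=u^\circ-\Pi^+u^\circ$. Then $\hat A'u=A^+u-U'$ and $\hat A''v=A^+v-U''$, with independent errors $U',U''\in V^+$ as in Lemma A.2(a). By orthogonality,

$$\int f\,\hat A'u\,\hat A''v=\int f\,A^+u\,A^+v+\int fU'U''.\tag{A.7}$$

For nonrandom arguments the last term has mean $O(\epsilon_n^2\|u\|\|v\|)$. This mean is symmetric in $u,v$ and nonnegative for $u=v$. Since $A^+u-u$ is additive, $\|A^+u\|\ge\|u^\circ\|$. This proves (a).

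The difference between $\hat B(u,v)$ and (A.7) has second moment at most

$$CN^{-1}|\hat A'u|_*^2\,E\|\hat A''v\|^2\le CN^{-1}|u|_*^2\,E\|v\|^2 .$$

Conditioning on $U''$ and using Lemma A.2(a) and (A.1), we also get

$$E\Big(\int fU'U''\Big)^2\le C\gamma^2K|u|_*^2\,E\|v\|^2=o(N^{-1})|u|_*^2\,E\|v\|^2.\tag{A.8}$$

The roles of $u$ and $v$ can be exchanged, so (b) follows.

Put $b_n=Mh^{d\beta}+h^s$. In (A.3) replace first $f/f_\alpha$ and then $m^\circ$ by their Taylor polynomials in $x_\alpha$ on the intervals of length $h^d$. The $L^2$ errors are at most $CMh^{d\beta}$ and $Ch^{ds}$, and the result lies in $V^+$. Thus $\operatorname{dist}(\sum_\alpha a_\alpha,V^+)\le Cb_n$. Since $w=\Delta=m^\circ-\sum_\alpha a_\alpha$ and $\Pi^+\Delta=0$, we obtain

$$\operatorname{dist}(w,V)\le Cb_n,\qquad\|A^+m-\Delta\|\le Cb_n .$$

The difference $A^+m-\Delta$ is additive, hence orthogonal to $\Delta$ in $L^2(f)$. So (A.7) gives

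$$|(\bar B-B)(m,u)|\le Cb_n\|u\|,\qquad|(\bar B-B)(m,m)|\le Cb_n^2 .$$

This proves (c) and bounds (A.5) by $Cb_n^2$. Because $\beta>1/4$, we have $h^{2d\beta}=o(n^{-1/2})$, and (e) follows.

For (d), apply (A.8) with $u=v=m^\circ$. Moreover $|\hat A'm|_*\le C$ and $\Delta$ is bounded, so

$$E\|\hat A'm\,\hat A''m-\Delta^2\|^2\le C(b_n^2+\gamma KM^2).$$

Up to the error allowed in (d), $\tilde B(m,m)$ is therefore the average of $\chi(X_i)$ over $N-2N_0$ observations. Passing to all $N$ observations adds a term with variance $o(M^2/N)$. □

We now prove the theorem. Put

$$v_n^2=\frac{M^2}N+\frac k{N^2},$$

and call a random variable *negligible* if its second moment is $o(v_n^2)$.

*Step 1: the bias.* By independence, $ES_n=\bar B^g(\bar m,\bar m)$. Since $\|\bar m-\Pi_g\bar m\|\le Cg^s$, Lemmas A.2(b) and A.3(e) give

$$|ES_n-M^2|\le Cg^{2s}+o(1)\frac M{\sqrt n}=o\Big(\frac{v_n}{\sqrt L}\Big).\tag{A.9}$$

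The last step uses (A.1), $L\to\infty$ and $v_n/\sqrt L\asymp M/\sqrt n+\sqrt{Lk}/n$.

*Step 2: the rank.* Write $\bar B^g(u,v)=\langle u,\Lambda v\rangle$ on $V$. The operator $\Lambda$ is symmetric and bounded by $C$. Its rank is at most $2\dim V_g\le Ck$, because

$$\bar B^g(u,v)=\bar B(\Pi_gu,v)+\bar B(u-\Pi_gu,\Pi_gv).$$

The additive functions in $V_g$ form a space of dimension $O(1/g)=o(k)$. Hence $\{u\in V_g:u^\circ=u\}$ has dimension at least $k/2$. On this space $\langle u,\Lambda u\rangle\ge c\|u\|^2$, by Lemma A.3(a). Consequently

$$\operatorname{tr}\Lambda^2\asymp k .\tag{A.10}$$

*Step 3: expansion of one batch.* With $Z_a=\hat m_a-\bar m=\zeta_a+\zeta_a'$,

$$\hat B^g_{(3)}(\hat m_1,\hat m_2)-ES_n=\tilde B^g_{(3)}(\hat m_1,\hat m_2)+\bar B^g(\bar m,Z_1+Z_2)+\langle Z_1,\Lambda Z_2\rangle .\tag{A.11}$$

The first term is a sum of three terms $\tilde B(m+u,m+v)$ with signs $+,+,-$. Each of $u,v$ is of the form $\hat m_a-m$ or $\Pi_g\hat m_a-m$, and at least one is of the second form. By Lemma A.2(b) and (A.1),

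$$|\hat m-m|_*^2=o(1),\qquad|\Pi_g\hat m-m|_*^2\le C(g^{2s}+k/N)\le Ck/N=o(1).$$

Lemma A.3(b) shows that $\tilde B(u,m^\circ)$, $\tilde B(m^\circ,v)$ and $\tilde B(u,v)$ are negligible. Since $m-m^\circ$ is additive, only $\tilde B(m,m)$ remains. By Lemma A.3(d), it is the average of $\chi(X_i)$ over fold 3, up to a negligible term.

For the second term, (2.5) and Lemma A.3(c) give

$$|\bar B^g(\bar m,u)-B(m,u)|\le\{Cg^s+o(1)M\}\|u\| .$$

Also $|B(m,u)|\le CM\|u\|$. By Lemma A.2(b) and (A.1), $\bar B^g(\bar m,Z_a)$ therefore differs by a negligible term from

$$B(m,\zeta_a)=\frac1N\sum_{i\in\text{fold }a}(\Pi w)(X_i)\xi_i .$$

For the third term, note that independent $Z\preceq t$ and $Z'\preceq t'$ satisfy $E\langle Z,\Lambda Z'\rangle^2\le tt'\operatorname{tr}\Lambda^2$. So it differs from $\langle\zeta_1,\Lambda\zeta_2\rangle$ by a negligible term.

Averaging over the three assignments of the folds gives $S^{(1)}-ES_n=W_1+R_1$, where $R_1$ is centred and negligible and

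$$W_1=\frac1{3N}\sum_{i=1}^{3N}\psi_n(X_i,Y_i)+\frac13\sum_{a<b}\langle\zeta_a,\Lambda\zeta_b\rangle,\qquad\psi_n=2(\Pi w)(X)\xi+\chi(X).\tag{A.12}$$

*Step 4: moments.* The linear term and the three quadratic terms in (A.12) are uncorrelated. By (A1) and (A3), the covariance operator of $\zeta$ on $V$ has eigenvalues between $c/N$ and $C/N$. So each quadratic term has variance of exact order $k/N^2$, by (A.10).

Further, $c\|\Pi w\|^2\le E\psi_n^2\le CM^2$. From

$$\int f\,(\Pi w)\,m^\circ=B(m,\Pi m^\circ)=M^2+O(Mh^s)$$

and (A.2) we get $M\le C(\|\Pi w\|+h^s)$. Since $h^{2s}=o(k/N)$, it follows that $EW_1^2\asymp v_n^2$.

By Lemma A.1, $E\psi_n^4\le CM^2$. The linear term thus has fourth moment at most $C(M^4/N^2+M^2/N^3)\le Cv_n^4$. Similarly, for $\phi\in V$,

$$E\langle\phi,\zeta\rangle^4\le C\|\phi\|^4(N^{-2}+KN^{-3})\le C\|\phi\|^4N^{-2}.$$

Conditioning on $\zeta_2$ and then applying Minkowski's inequality in an eigenbasis of $\Lambda$ gives

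$$E\langle\zeta_1,\Lambda\zeta_2\rangle^4\le CN^{-2}E\|\Lambda\zeta_2\|^4\le CN^{-4}(\operatorname{tr}\Lambda^2)^2\le Cv_n^4 .$$

Hence $EW_1^4\le C(EW_1^2)^2$.

*Step 5: conclusion.* The pairs $(W_l,R_l)$ of the $L$ batches are centred and i.i.d., and $ER_1^2=o(EW_1^2)$. So $\tau_n^2\sim EW_1^2/L$, which gives the order in (3.3).

Consider any sequence of laws in $\mathcal P$. Lyapunov's theorem and (A.9) show that $(S_n-M^2)/\tau_n$ is asymptotically standard normal. By Chebyshev's inequality, $L^{-1}\sum_lW_l^2/EW_1^2\to1$ in probability. Both $L^{-1}\sum_lR_l^2$ and $(S_n-ES_n)^2$ are $o_P(EW_1^2)$. Thus $\hat\tau_n/\tau_n\to1$ in probability. As the sequence was arbitrary, both limits are uniform.

For fixed $P$ we have $\Pi w\to w$ in $L^2$, and the quadratic terms contribute $O(Lk/n^2)=o(1/n)$ to the variance of $S_n$. This proves (3.4) and $n\tau_n^2\to\mu^2$. If $M>0$, then $w\ne0$ and $\mu>0$. □

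To verify Remark 3.3, note that the lower bounds on $\pi$ and $\sigma$ served only to compare $\|\Delta\|$ with $M$ and to bound variances from below. Without them the upper bounds hold with the factor $M$ replaced by 1, which suffices for (3.4). Smoothness of $\pi$ entered only through (A.6). For fixed $P$, Lemma A.3(d) needs only $\Pi_h(\pi f\Delta^2)\to\pi f\Delta^2$ in $L^2$. In Lemma A.3(e), the trivial bound $C(h^s+h^\beta)$ is $o(n^{-1/2})$ when $s,\beta>d/2$.

### A.2 Proof of Theorem 3.4

We use perturbations with random signs. The $\chi^2$ argument is that of Ingster (1993), and the comparison of two mixtures follows the idea of Robins et al. (2009). Part (ii) is in the spirit of Ritov and Bickel (1990).

Call $P^*\in\mathcal G$ *regular* if $f^*,m^*,\sigma^*$ are infinitely differentiable and (A1)–(A3) hold with a constant smaller than $R$. Then $\Delta^*$ is infinitely differentiable, by (A.3) if $j=\perp$.

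For $j=1$ we need the functional

$$\mathcal I(P)=\int\frac{v}{f^2},\qquad v=\sum_\alpha f_{\underline\alpha}\int\pi f\Delta\,dx_{\underline\alpha}.$$

It is nonzero for some regular law. Indeed, take $f=1+\theta q$, $m=\theta q$ and $\sigma=1$. Then $f_{\underline\alpha}=1$ and $\Delta=\theta q+(d-1)\theta^2\|q\|^2$. The function $v$ is additive, so $\int vq=0$. Expanding $f^{-2}$ gives

$$\mathcal I=d\,\theta\Big\{\int\pi q+\theta\Big(\int\pi q^2+(d-1)\|q\|^2\int\pi\Big)+O(\theta^2)\Big\},$$

which is nonzero for small $\theta>0$. Let $\mathcal G'$ be the set of laws in $\mathcal G$ with $M>0$ and, if $j=1$, with $\mathcal I\ne0$. For every $j$ it contains a regular law.

Fix an integer $J>2s+d$. Choose $\varphi\in C_c^\infty(0,1)$ with $\int\varphi^2=1$, orthogonal to all polynomials of degree below $J$. Divide $Q$ into $\kappa=\ell^{-d}$ cubes of side $\ell$. Let $\varphi_r$ be the function $\prod_\alpha\varphi(x_\alpha)$ transported to the $r$-th cube without change of amplitude. Put $\Psi=\sum_r\lambda_r\varphi_r$ with $\lambda_r=\pm1$. For smooth $u$, uniformly in the signs and the remaining coordinates,

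$$\int\Psi\,dx_\alpha=0,\qquad\int u\Psi\,dx_\alpha=O(\ell^J),\qquad\int u\Psi^2\to\int u\quad(\ell\to0).\tag{A.13}$$

Let $\mathcal F(a,b)$ be the family, indexed by the signs, of Gaussian models with

$$f=f^*+b\Psi,\qquad m=m^*+\delta,\qquad\sigma^2=\sigma^{*2}-\delta^2,\qquad\text{where }\delta=a\Psi/f .$$

We compare four pairs of families.

| Pair | Measure | First family | Second family | $\Gamma$ |
|---|---|---|---|---|
| I | any $j$ | $\{P^*\}$ | $\mathcal F(a,0)$ | $a^2$ |
| II | $j=0$ | $\{P^*\}$ | $\mathcal F(0,b)$ | $b^2$ |
| III | $j=1$ | $\mathcal F(-a,b)$ | $\mathcal F(a,b)$ | $ab$ |
| IV | $j=\perp$ | $\{P^*\}$ | $f=f^*(1+b\Psi\Delta^*)$, $m=m^*$, $\sigma=\sigma^*$ | $b^2$ |

In pair IV the cells are instead $\kappa=1/\ell$ slabs in direction $x_1$, and $\varphi_r$ is a transported copy of $\varphi(x_1)$. Then (A.13) holds for $\alpha=1$.

**Lemma A.4.** *Let $P^*$ be regular, with $P^*\in\mathcal G'$ for pairs II–IV. There are $\epsilon_0,c,C>0$, depending on $P^*$, with the following property. Suppose that*

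$$\ell\to0,\qquad0\le a\le\epsilon_0\ell^s,\qquad0\le b\le\epsilon_0\ell^\beta,\qquad a=O(n^{-1/4}),\qquad\ell^J=o(\Gamma).$$

*For pair III suppose also that $a=o(b)$ and $\kappa\ge n$. Then for large $n$ both families lie in $\mathcal G$. Their values of $M^2$ tend to $M^2(P^*)$, and those of one family exceed those of the other by at least $c\Gamma$. The uniform mixtures of the $n$-fold products have total variation distance*

$$\mathrm{TV}\le Cn\Gamma/\sqrt\kappa+o(1).$$

*Proof.* Derivatives of order $i$ of $\Psi$ and $\Psi/f$ are $O(\ell^{-i})$. So the Hölder norms of the perturbations are at most $C\epsilon_0$. In pair IV, $f$ is a density with the same first marginal as $f^*$, because $\int f^*\Delta^*dx_{\underline1}=0$. Hence all the laws are in $\mathcal G$ if $\epsilon_0$ is small.

*Separation.* For pair I we have $P_\perp\delta=0$ and $P_0\delta=O(\ell^J)$, by (A.13). Therefore

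$$M^2-M^2(P^*)=a^2\int\rho^*\Psi^2/f^{*2}+O(\ell^J).$$

In pairs II and III the marginals $f_{\underline\alpha}$ are those of $f^*$, and $\int mf=\int m^*f^*+O(\ell^J)$. So

$$\Delta=\Delta^*+\delta-\sum_\alpha\int\delta f^*_{\underline\alpha}\,dx_{\underline\alpha}+O(\ell^J).$$

For pair II this gives $M^2-M^2(P^*)=b^2\int\pi\Delta^{*2}\Psi^2+O(\ell^J)$.

For pair III we use $\int\pi f\Delta^*\delta=O(\ell^J)$ and $\Psi/f=\Psi/f^*-b\Psi^2/f^{*2}+O(b^2)$. On $\mathcal F(\pm a,b)$ we obtain

$$M^2-M^2(P^*)=-2\int v^*\delta+O(a^2+\ell^J)=\pm2ab\{\mathcal I(P^*)+O(b)+o(1)\}.$$

For pair IV put $\vartheta(x_1)=\int f^*\Delta^{*2}dx_{\underline1}/f_1^*(x_1)$. Since $b\vartheta\Psi$ is additive,

$$M^2\le\int f(\Delta^*-b\vartheta\Psi)^2=M^2(P^*)-b^2\int f^*\vartheta^2\Psi^2+O(\ell^J).$$

With (A.13), these formulas prove the separation.

They also prove convergence of $M^2$ for pairs I and III. For pairs II and IV, convergence requires $b\to0$ and then follows from $f/f^*\to1$ uniformly. The convergence assertion of the lemma is thus restricted to $b\to0$ for these two pairs. This holds in every application below.

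*Distance.* Put $e=\{y-m^*(x)\}/\sigma^*(x)$ and $z=e\,1\{|e|\le\log n\}$. Under a perturbed law, $e$ is conditionally $\mathcal N(t,1-t^2)$ with $t=\delta/\sigma^*=O(n^{-1/4})$. On $|e|\le\log n$ its density relative to $\mathcal N(0,1)$ is

$$(1-t^2)^{-1/2}\exp\Big\{\frac{2te-t^2-t^2e^2}{2(1-t^2)}\Big\}=1+te+O(|t|^3\log^3n).$$

The complement has probability $O(n^{-2})$ under both normal laws. Replacing the relative density by $1+tz$ therefore costs $o(1/n)$ in squared Hellinger distance for each observation, and $o(1)$ in TV.

After this replacement the density relative to $P^*$ is $1+\sum_r\lambda_ru_r$. Here $u_r=\varphi_r(b+az/\sigma^*)/f^*$ for $\mathcal F(a,b)$, and $u_r=b\varphi_r\Delta^*$ in pair IV. The $u_r$ are centred under $P^*$ and have disjoint supports.

For pairs I, II and IV we have $E^*u_r^2\le C\Gamma/\kappa$. With an independent copy $\lambda'$ of the signs, the second moment of the likelihood ratio of the mixture is

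$$E\Big(1+\sum_r\lambda_r\lambda_r'E^*u_r^2\Big)^n\le\prod_r\cosh(nE^*u_r^2)\le\exp(Cn^2\Gamma^2/\kappa).$$

Together with $\mathrm{TV}\le1$ this proves the bound.

For pair III, the cell labels of the observations have the same law under both mixtures. Given the labels, the cells are independent. Consider a cell with $\nu$ observations, and write $u^\pm$ for the two versions of $u_r$. Relative to $P^*$ conditioned on the cell, the mixtures have densities

$$\sum_{S\subset\{1,\dots,\nu\},\ |S|\text{ even}}\ \prod_{i\in S}u^\pm(X_i,Y_i).$$

They are at least $2^{-\nu}$, because $|u^\pm|\le1/2$ for small $\epsilon_0$ and large $n$. Terms belonging to different $S$ are orthogonal. The conditional $L^2$ norm of $u^+-u^-$ is at most $Ca$, and those of $u^\pm$ are at most $\min\{Cb,1\}$. So for $|S|\ge2$ the two products differ by at most $C\nu ab$ in norm.

The squared Hellinger distance in the cell is therefore at most $C4^\nu\nu(\nu-1)a^2b^2$. The count $\nu$ is binomial with success probability at most $R/\kappa\le R/n$, so $E[4^\nu\nu(\nu-1)]\le Cn^2/\kappa^2$. Summing over the cells bounds the squared Hellinger distance by $Cn^2\Gamma^2/\kappa$. □

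Suppose that an estimator is uniformly normal on two families whose values of $M^2$ are separated by $\Gamma'$. Let $\bar\tau$ be its largest scale on the first family. Then

$$\Phi(\Gamma'/\bar\tau)-\tfrac12\le\mathrm{TV}+o(1).\tag{A.14}$$

Indeed, suppose $M^2\le t-\Gamma'$ on the first family and $M^2\ge t$ on the second. The event $\{\tilde S_n\le t\}$ has probability at least $\Phi(\Gamma'/\bar\tau)-o(1)$ on the first and at most $1/2+o(1)$ on the second. The opposite order is symmetric.

*Proof of (i).* Fix a regular $P^*\in\mathcal G'$ and put $\eta=M^2(P^*)/2$. Take $\kappa\sim\omega n$ with a constant $\omega\ge2$. For a constant $t>0$ choose the pair as follows.

- If $s\le d/4$, use pair I with $a=\sqrt t\,\ell^{d/4}$.
- Otherwise, if $j=0$, use pair II with $b=\sqrt t\,\ell^{d/4}$.
- Otherwise, if $j=1$, use pair III with $a=\sqrt t\,\ell^{s'}$ and $b=\sqrt t\,\ell^{d/2-s'}$, where $s'=s$.
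- Otherwise, if $j=\perp$, use pair IV with $b=\sqrt t\,\ell^{1/4}$.

Since (3.1) fails, Lemma A.4 applies with $t=\epsilon_0^2$. In every case

$$\Gamma\sim\frac t{\sqrt{\omega n}},\qquad\mathrm{TV}\le\frac{Ct}\omega+o(1).\tag{A.15}$$

If $\bar\tau=O(n^{-1/2})$, then (A.14) yields $\Phi(c't/\sqrt\omega)-1/2\le Ct/\omega$, with $c'>0$ independent of $\omega$. This is false for large $\omega$.

*Proof of (ii).* Identify $\mathcal G$ with the set of triples $(f,m,\sigma^2)$ under the supremum metric. It is complete, and $\mathcal G'$ is a nonempty open subset.

The regular laws are dense. To see this, compose a triple with a slight contraction towards the centre of $Q$ and mollify it. Neither step violates the bounds in (A1)–(A3). Then renormalize the density and take a convex combination with $(1,0,1)$, whose weight is small but large compared with the renormalization error.

The sets

$$F_i=\big\{P\in\mathcal G':P(\sqrt n|\tilde S_n-M^2(P)|>i)\le\tfrac14\text{ for all }n\big\}$$

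are closed in $\mathcal G'$, because $M^2$ is continuous and $P\mapsto P^n$ is continuous in total variation. If (ii) were false, they would cover $\mathcal G'$. By Baire's theorem, some $F_i$ would then contain a neighbourhood of a regular law $P^*$.

Use the pairs from (i) at this $P^*$, with two changes. Pair I is used only if $s<d/4$, and in pair III we choose $s<s'<d/2-\beta$. Because the inequalities are strict, Lemma A.4 now applies for every fixed $t$. Also $a,b\to0$, so both families lie in $F_i$ for large $n$.

Take $t=\omega^{3/4}$ with $\omega$ large. By (A.15), the separation eventually exceeds $2i/\sqrt n$, while $\mathrm{TV}<1/2$. But then thresholding $\tilde S_n$ distinguishes the families with both error probabilities at most $1/4$. This forces $\mathrm{TV}\ge1/2$, a contradiction.

*Proof of (iii).* Choose $\theta_0$ so that $P_{2\theta_0}$ is regular. We have $M^2(P_\theta)=\theta^2\int\rho q^2$. By Pinsker's inequality, the $n$-fold products of $P_\theta$ and $P_{\theta+1/\sqrt n}$ satisfy $\mathrm{TV}\le\|q\|/2\le1/24$. Their values of $M^2$ differ by at least $cM(P_\theta)/\sqrt n$. So (A.14) gives $\tilde\tau_n(P_\theta)\ge cM(P_\theta)/\sqrt n$.

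Next use pair I at $P^*=P_\theta$, with $\kappa\sim\omega n^{2d/(4s+d)}$ and $a=\epsilon_0\ell^s$. The constants and remainders in Lemma A.4 are uniform in $0\le\theta\le\theta_0$, and $a=O(n^{-1/4})$ because $s>d/4$. We obtain

$$\Gamma\sim\epsilon_0^2\,\omega^{-2s/d}r_n,\qquad\mathrm{TV}\le C\omega^{-1/2-2s/d}+o(1).$$

For large $\omega$, (A.14) gives $\liminf_n\inf_\theta\tilde\tau_n(P_\theta)/r_n\ge c\sqrt\omega$. Since $\omega$ is arbitrary, the assertion follows. □

### A.3 Proof of Theorem 3.5

For a large constant $T$ put

$$\bar\xi=\xi\,1\{|\xi|\le T\},\qquad z=\frac{\bar\xi-E[\bar\xi\mid X]}{E[\xi\bar\xi\mid X]}.$$

By (A3), $z$ is bounded, $E[z\mid X]=0$ and $E[\xi z\mid X]=1$. Moreover $z\to\xi/\sigma^2(X)$ in $L^2(P)$ as $T\to\infty$. For smooth functions $a,b$ with $Ea(X)=0$ define

$$dP^{(t)}=\{1+ta(X)\}\{1+tb(X)z\}\,dP .$$

For small $|t|$ this law belongs to $\mathcal P$. It has density $f(1+ta)$, regression function $m+tb$, and score $\dot\ell=a+bz$ at $t=0$. Differentiating (2.1) gives

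$$\frac d{dt}M^2(P^{(t)})\Big|_{t=0}=2E[wb]+E[\chi a]=E[\psi\dot\ell\,].$$

For $j=\perp$ we used that the additive projection of $\Delta+tb$ under $P^{(t)}$ has norm $O(t)$, so that it contributes only $O(t^2)$.

Choose $a$ close to $\chi$ and $b$ close to $2w\sigma^2$ in $L^2$, and take $T$ large. Then $\dot\ell$ is arbitrarily close to $\psi$ in $L^2(P)$. Put $P_n=P^{(t_n)}$ with $t_n=-\delta/(\sqrt n\,E[\psi\dot\ell\,])$, so that $\sqrt n\{\eta-M^2(P_n)\}\to\delta$.

The submodel is differentiable in quadratic mean. Hence $P_n^n$ is contiguous to $P^n$, and the log likelihood ratio converges under $P$ to $\mathcal N(-\varsigma^2/2,\varsigma^2)$, where $\varsigma=\delta(E\dot\ell^2)^{1/2}/E[\psi\dot\ell\,]$ [van der Vaart (1998), Theorem 7.2]. By the Neyman–Pearson lemma, the limiting power of a test of asymptotic level $\alpha_0$ is at most $\Phi(u_{\alpha_0}+\varsigma)$. The number $\varsigma$ can be made arbitrarily close to $\delta/\mu$.

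On the other hand, $(S_n-M^2(P_n))/\hat\tau_n$ is asymptotically standard normal under $P_n$, by Theorem 3.1. By contiguity, $\sqrt n\,\hat\tau_n\to\mu$ in probability under $P_n$. So the power of (3.5) tends to $\Phi(u_{\alpha_0}+\delta/\mu)$. □
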